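# The Oracle Complexity of Off-policy Learning for Multiple Loggers

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive systems collect logs under many policies, and a record often stores only the propensity of the policy that produced it. He et al. (KDD 2019) bound the error of a weighted estimator on such logs and propose to learn by minimizing the bound. The bound improves with every logger that covers the target policy, but the right weights depend on that policy. We determine how much of this gain survives when computation is limited.

Suppose that an unknown $k$ of $J$ loggers cover a comparator with importance weights at most $M$, where $k/J$ is bounded away from one. Each logger supplies $u\ge M\log(20J)$ records, of which $m$ carry feedback. For $e^d$ deterministic policies on at most $2M$ actions, accessed through $Q$ calls to an optimization oracle, the minimax excess risk has order
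$$\min\left\{1,\sqrt{Md/N_Q}\right\},\qquad N_Q=\min\left\{km,\ \frac{u\log Q}{\log(eJ/k)}\right\}.$$
This holds when contexts can be sampled, $M$ and $d$ exceed constants, and $(uJ)^{12}\le Q\le e^{d/32}$. Thus, with $u=m$, polynomially many calls pool only logarithmically many loggers. Records without feedback restore full pooling, through a new algorithm that learns pointwise weights. Under the planted clique hypothesis, a similar barrier holds for all polynomial-time learners on a class of lookup tables.

## 1 Introduction

Search engines and recommender systems record the actions they take, the probabilities of those actions, and the resulting feedback. *Off-policy evaluation* uses these logs to estimate the risk of a given policy. *Off-policy learning* uses them to find a good one. Since a system runs many experiments, its logs come from many logging policies, or *loggers*.

Agarwal et al. [1] introduced two ways to combine loggers. The balanced estimator needs the propensity of every logger on every record. The weighted estimator needs only each record's own propensity, and gives more weight to loggers close to the target policy. He et al. [14] proved an error bound for it and made that bound a learning objective. They control the distance to each logger with a separate discriminator, trained without feedback.

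In learning, however, the target policy is unknown, and so is the set of loggers that should be pooled. With one logger, a single call to an optimization oracle suffices to compete with any covered policy [8]. It is natural to hope that an improved weighted method would do the same for many loggers with polynomially many calls.

In this paper we show that it cannot, and we find how many feedback-free records remove the obstacle. Our results concern finite classes of deterministic policies and logs that store only their own propensities. In the notation of the abstract, the contributions are as follows.

- **A lower bound.** If $k/J$ is bounded away from one, no learner with $Q\le e^{d/32}$ calls has a worst-case effective sample size above order $N_Q$ (Theorem 3.4, which lists the remaining size conditions). Queries may be arbitrary and adaptive, and the output may lie outside the class.
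- **A matching algorithm.** With $O(M)$ actions, access to contexts and $Q\ge(uJ)^{12}$, the lower bound is attained up to constants (Corollary 4.4). To pool all $k$ loggers with polynomially many calls, *each* logger therefore needs about $km$ records, up to logarithmic factors. Only $m$ of them need feedback.
- **A concrete hard class.** Under the planted clique hypothesis, there are lookup-table problems on which polynomial-time pooling gains only a factor $O(\log^2J)$ in sample size. Unrestricted computation gains almost $\sqrt J$ (Theorem 5.1).
- **The general weighted bound.** Polynomially many calls, contexts and feedback-free records attain the rate suggested by [14] for arbitrary sample sizes and Rényi divergences (Theorem 6.1).

Section 2 gives the setting and related work. Section 3 proves the lower bound and Section 4 presents the algorithm. Lookup tables are treated in Section 5 and unequal loggers in Section 6.

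## 2 Preliminaries

In this section we define the learning problem and discuss earlier work.

### 2.1 Problem Setting

Contexts and actions range over finite sets $\mathcal X$ and $\mathcal Y$. Contexts have law $P$, and $\delta:\mathcal X\times\mathcal Y\to[0,1]$ is an unknown loss. A policy $h$ has risk $R(h)=\mathbb E_{x\sim P,\,y\sim h(\cdot|x)}\delta(x,y)$. For deterministic $h$ we write $\mathbb E_h\psi=\mathbb E_{x\sim P}\psi(x,h(x))$. Logarithms are natural.

There are $J$ unknown loggers $h_1,\dots,h_J$. A record of logger $j$ is $(x,y,p)$, where $x\sim P$, $y\sim h_j(\cdot|x)$ and $p=h_j(y|x)$. All records are independent. Each logger supplies $u$ records, and the first $m\ge1$ also contain the feedback $\delta(x,y)$. The data model of [14] is $u=m$. We denote the logs by $\mathcal D$.

The class $\mathcal H$ contains at most $H\ge2$ deterministic policies, and $d=\log H$. Logger $j$ *covers* $h$ if $h_j(h(x)|x)\ge1/M$ for all $x$, where $M$ is a positive integer.

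#### 2.1.1 Weighted Learning Principle

Suppose logger $j$ has $n_j$ records with feedback. The weighted estimator gives each of them a weight $\lambda_j\ge0$, where $\sum_jn_j\lambda_j=1$. For a fixed policy, the leading term of the error bound in [14, Theorem 3.2] is proportional to
$$\Big(\sum_jn_j\lambda_j^2\,d_2(h\|h_j)\Big)^{1/2}.\tag{1}$$
For deterministic $h$, the divergence is $d_2(h\|h_j)=\mathbb E_h[1/h_j]$.

If $k$ loggers cover $h^*$ and $n_j=m$, equal weights on those loggers make (1) at most $\sqrt{M/(km)}$. The corresponding target for learning is the *pooled rate* $\sqrt{Md/(km)}$.

#### 2.1.2 Oracle Model

As in [2, 8, 27], the learner accesses $\mathcal H$ through a cost-sensitive classification oracle. Given any $g:\mathcal X\times\mathcal Y\to\mathbb R$, the oracle returns a policy in $\mathcal H$ maximizing $\sum_xg(x,h(x))$, with ties broken lexicographically. Evaluating returned policies is free.

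For fixed weights and discriminators, both the empirical risk and the variational constraint of [14] are affine in $h$. Minimizing any linear combination of them over $\mathcal H$ is therefore one call.

The learner knows $k,M,H$, may draw contexts from $P$, and may output any stochastic policy $\hat h$. An instance is *admissible* if $|\mathcal Y|\le2M$ and its comparator $h^*\in\mathcal H$ is covered by at least $k$ loggers. Let $\epsilon^*$ be the infimum of those $\epsilon$ for which some learner with at most $Q$ calls achieves
$$\Pr\big(R(\hat h)-R(h^*)\le\epsilon\big)\ge2/3$$
on every admissible instance. Finally, put
$$s_Q=\frac{\log Q}{\log(eJ/k)},\qquad N_Q=\min\{km,\ s_Qu\}.$$

### 2.2 Related Work

Evaluation from multiple loggers builds on multiple importance sampling [26, 1]. Kallus et al. [17] found the efficiency bound, and Huh and Seo [15] derived optimal sample-dependent weights. These estimators use known or consistently estimated propensities of the other loggers.

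For learning from one logger, pessimism can be implemented with one oracle call [27, 8]. We use the logarithmic smoothing of Sakhi et al. [25] for this purpose. Statistical lower bounds like our $km$ term are standard; see, for example, [24]. Feedback-free logs were used for regularization in [3]. We are not aware of an earlier computational lower bound for pooling loggers, or of an oracle-efficient learner attaining (1) from own propensities.

Hazan and Koren [13] proved oracle lower bounds for adversarial online learning. In adversarial multi-source learning, corruption causes an error that does not shrink with the number of sources [19]. Here nothing is corrupted: all loggers share the same contexts and loss, and every propensity is correct. Our lower bound uses the leave-one-out counting of the sampling lemma [9]. The reduction in Section 5 follows the entrywise method of [20, 12, 5].

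Learning our weights is a multi-group problem whose groups are the graphs of policies. Oracle-efficient multi-group learners [7, 22] optimize over group–hypothesis pairs. Here that would require the joint search over policies and sets of loggers that we wish to avoid. We instead predict coverage and best-respond to the prediction, an idea from [10, 21]. The predictions use the minimax forecaster of [6] with random playout [23], as in smoothed online learning [11].

## 3 Lower Bound Analysis

We hide $h^*$ among random decoys and arrange that the logs alone reveal nothing about which loggers cover it. A query can then return $h^*$ only by partly guessing those loggers. We begin with a known inequality.

**Lemma 3.1** ([18]; see [4] for a proof). *If $B\sim\mathrm{Bernoulli}(\alpha)$, then $\mathbb Ee^{t(B-\alpha)}\le e^{L_\alpha t^2/4}$ for all real $t$. Here $L_\alpha=(1-2\alpha)/\log\frac{1-\alpha}{\alpha}$ and $L_{1/2}=1/2$.*

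The number $L_\alpha$ is the logarithmic mean of $\alpha$ and $1-\alpha$, so $L_\alpha\le\min\{1/2,1/\log(1/\alpha)\}$. Hence
$$\mathbb Ee^{t(B-\alpha)}\le\exp\Big(\frac{t^2}{2\log(e/\alpha)}\Big).\tag{2}$$

For the next two lemmas, let $A\ge3$ and let $\nu$ be the uniform law on $[A]^{\mathcal X}$. Put $D=d/4$ and assume $8(2+\log A)\le D<|\mathcal X|\log A$.

**Lemma 3.2.** *Let $F(h)=\sum_xg(x,h(x))$ be injective on $[A]^{\mathcal X}$. Let $E$ be an upper level set of $F$ with $\nu(E)\le e^{-2D}$. Then there is a product law $\pi$ with $\mathrm{KL}(\pi\|\nu)=D$ and $\pi(h)\ge e^{D/2}\nu(h)$ for all $h\in E$.*

*Proof.* The laws proportional to $e^{tF}$ are product laws. As $t$ goes from $0$ to $\infty$, their divergence from $\nu$ moves continuously from $0$ to $|\mathcal X|\log A$. Let $\pi$ be one with divergence $D$, and put $W=\log(\pi/\nu)$.

For $0<r\le A$,
$$r\log^2r\le(2+\log A)(r\log r-r+1).$$
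Indeed, $2(r\log r-r+1)-r\log^2r$ is decreasing and vanishes at $1$, which handles $r\le1$. For $r=e^t\ge1$, the stronger inequality with factor $2+t$ reads $e^t(t-2)+t+2\ge0$. This function is increasing and vanishes at $0$.

Apply the inequality to $r=A\pi_x(a)$, average over $a$ and sum over $x$. This gives $\operatorname{Var}_\pi W\le(2+\log A)D$. By Chebyshev's inequality, $\pi(|W-D|<D/2)\ge1/2$. Therefore
$$\nu(W>D/2)\ge\tfrac12e^{-3D/2}>\nu(E).$$
Upper level sets of $F$ are nested, so $E\subseteq\{W>D/2\}$. $\square$

**Lemma 3.3.** *Let $2\le Q\le e^{d/32}$. Let $h^*\in[A]^{\mathcal X}$, the logs $\mathcal D$ and a vector $\theta\in\mathbb R^{\mathcal X}$ be jointly random. Suppose the following hold on an event $\mathcal G$ determined by $\mathcal D$.*

1. *Given $(\mathcal D,\theta)$, the values $h^*(x)$ are independent. Each equals $a$ with probability $\frac1A\big(1+\theta_x(\mathbf 1\{a=y_x\}-\frac1A)\big)$, where $y_x\in[A]$ is determined by $\mathcal D$.*
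2. *Every unit vector $v$ satisfies $\Pr(\langle\theta,v\rangle>\sqrt D/4\mid\mathcal D)\le Q^{-8}$.*

*Let $\mathcal H$ consist of $h^*$ and $H-1$ decoys drawn from $\nu$ independently of each other and of everything else. Then, except with probability $\Pr(\mathcal G^c)+1/10$, a learner with $Q$ calls has the same output as when the oracle searches only the decoys.*

*Proof.* Adding a small multiple of the base-$A$ expansion of $h$ makes a query injective and implements the tie-breaking. So we may assume that all queries are injective.

Run the learner with the decoys only. Let $E_i$ be the set of policies that beat every decoy on query $i$, and let $E=\bigcup_iE_i$. The two runs agree unless $h^*\in E$.

We first bound $\nu(E)$. Fix the logs and the learner's randomness, and take $H$ independent policies from $\nu$. Call one *pivotal* if it lies in the set $E$ of the run on the other $H-1$. A pivotal policy has no duplicate and is returned in the run on all $H$. So at most $Q$ are pivotal, and symmetry gives $\mathbb E\nu(E)\le Q/H$. By Markov's inequality,
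$$\Pr\big(\nu(E)>e^{-2D}\big)\le Qe^{-d/2}\le e^{-d/32}.$$

Now fix logs in $\mathcal G$, decoys and randomness with $\nu(E)\le e^{-2D}$. Take $\pi$ from Lemma 3.2 for $E_i$, and set $v_x=\pi_x(y_x)-1/A$. Pinsker's inequality gives $\|v\|_2^2\le D$. By the first hypothesis,
$$\Pr(h^*\in E_i\mid\mathcal D,\theta)\le e^{-D/2}\,\mathbb E\Big[\frac{\pi(h^*)}{\nu(h^*)}\Bigm|\mathcal D,\theta\Big]=e^{-D/2}\prod_x(1+\theta_xv_x)\le e^{-D/2+\langle\theta,v\rangle}.$$
By the second, this is at most $e^{-D/4}$ except with probability $Q^{-8}$. Summing over queries,
$$\Pr(h^*\in E)\le\Pr(\mathcal G^c)+2e^{-d/32}+Q^{-7}.$$
The last two terms total at most $2e^{-2}/3+1/128<1/10$. $\square$

We next describe the loggers, which are also used in Section 5.

**Candidate-set instances.** Let $P$ be uniform. There are $A\le M$ *real* actions $[A]$, and $M$ *null* actions of loss $1$. Given numbers $0\le q_j(x,a)\le q_0(x,a)\le1$, draw independent uniform variables $U_{x,a}\in[0,1]$ and set
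$$\delta(x,a)=\mathbf 1\{U_{x,a}>q_0(x,a)\}.$$
At context $x$, logger $j$ takes the real actions with $U_{x,a}\le q_j(x,a)$. It pads them to a set of size $M$ with uniformly chosen null actions, and plays uniformly on that set. All these choices are made once, before logging.

We use two facts.

- **(F1)** If the logged contexts are distinct, then given the $q$'s the logged actions are independent and have $p=1/M$. Logger $j$ plays the real action $a$, with loss $0$, with probability $q_j(x,a)/M$. Otherwise it plays a uniform null action.
- **(F2)** Suppose that, given the set of logged contexts, the loss vectors at the other contexts are independent of each other and of $\hat h$. Then replacing all losses by their prior means changes $R(\hat h)$ by at most $uJ/|\mathcal X|+|\mathcal X|^{-1/2}$ in expected absolute value.

The first follows from the construction. The second holds for any random loss, because the unlogged contexts contribute a sum with variance at most $1/|\mathcal X|$.

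We can now state the lower bound.

**Theorem 3.4.** *Let $\beta\in(0,1)$ and $A=\lceil2/\beta\rceil$. Assume*
$$1\le k\le(1-\beta)J,\quad M\ge A,\quad u\ge M\log(20J),\quad d\ge32(2+\log A),\quad2\le Q\le e^{d/32}.$$
*Then*
$$\epsilon^*\ge\frac\beta8\min\left\{1,\sqrt{\frac{Md}{6144\,A\,N_Q}}\right\}.$$

*Proof.* Write the right side as $\kappa/8$, so that $\kappa\le\beta$. Draw $h^*\sim\nu$ and add decoys as in Lemma 3.3. Let $\chi(x,a)=\mathbf 1\{a=h^*(x)\}-1/A$. We let $|\mathcal X|\to\infty$ with the other parameters fixed. The logged contexts are then distinct with probability $1-o(1)$.

*Case 1: $N_Q=s_Qu$.* Put $\alpha=k/J$. Draw independent $B_j\sim\mathrm{Bernoulli}(\alpha)$ and set
$$\sigma_j=\frac{B_j-\alpha}{1-\alpha}\in[1-1/\beta,\,1].$$
Use the candidate-set instance with
$$q_j(x,a)=\frac{1+\kappa\sigma_j\chi(x,a)}{1+\kappa(1-1/A)},\qquad q_0(x,a)=1-\frac\kappa4\mathbf 1\{a\ne h^*(x)\}.$$
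Since $\kappa\le\beta$, we have $0\le q_j\le1$. For $a\ne h^*(x)$,
$$1-q_j(x,a)\ge\frac\kappa2\Big(1-\frac1{\beta A}\Big)\ge\frac\kappa4,$$
so $q_j\le q_0$.

If $B_j=1$, then $q_j(x,h^*(x))=1$, so logger $j$ covers $h^*$. An integer mean of a binomial law is also its median [16]. Hence the instance is admissible with probability at least $1/2$.

Let $I_j$ be the set of contexts at which logger $j$ logged a real action. Let $\mathcal G$ be the event that all logged contexts are distinct and $|I_j|\le6Au/M$ for all $j$. Each record has a real action with probability at most $A/M$. A Chernoff bound gives
$$\Pr(\mathcal G^c)\le J\,2^{-6Au/M}+o(1)\le1/20+o(1).$$

By (F1), the likelihood of a real action $y$ is proportional to $1+\kappa\sigma_j\chi(x,y)$. The likelihood of a null action is constant, because $\sum_a\chi(x,a)=0$. Averaging over $h^*(x)$ removes $\sigma_j$. So on $\mathcal G$, the conditional law of $\sigma$ given the logs is its prior.

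Bayes' rule now gives the first hypothesis of Lemma 3.3. Here $\theta_x=\kappa\sigma_j$ and $y_x$ is the logged action for $x\in I_j$, while $\theta_x=0$ elsewhere.

For a unit vector $v$, put $b_j=\sum_{x\in I_j}v_x$. Then $\langle\theta,v\rangle=\kappa\sum_j\sigma_jb_j$. By Cauchy–Schwarz,
$$\kappa^2\|b\|_2^2\le\frac{6\kappa^2Au}{M}\le\frac{\beta^2d}{1024\,s_Q}.$$
Inequality (2) yields the second hypothesis:
$$\Pr\big(\langle\theta,v\rangle>\sqrt D/4\mid\mathcal D\big)\le\exp\Big(-\frac{D\beta^2\log(e/\alpha)}{32\kappa^2\|b\|_2^2}\Big)\le Q^{-8}.$$

Thus, except with probability $3/20+o(1)$, the learner outputs the policy of the decoy run. That policy satisfies the condition of (F2). Every action has prior mean loss at least $(1-1/A)\kappa/4\ge\kappa/6$, whereas $R(h^*)=0$. So the excess risk is at most $\kappa/8$ with probability at most $3/20+o(1)$.

A learner succeeding with probability $2/3$ on all admissible instances would succeed here with probability at least $1/3$. This proves the bound.

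*Case 2: $N_Q=km$.* Let the first $k$ loggers be uniform on a fixed set of $M$ actions containing $[A]$. Let the others always play one null action. Give each real pair $(x,a)$ loss $0$ with probability $(1+\kappa\chi(x,a))/2$ and loss $1$ otherwise, independently. This instance is always admissible.

Let $\mathcal G$ be the event that the contexts are distinct and at most $20Akm/M$ records have both feedback and a real action. Markov's inequality gives $\Pr(\mathcal G^c)\le1/20+o(1)$.

The first hypothesis of Lemma 3.3 holds with $\theta_x=\kappa(1-2\delta(x,y_x))$ on those records and $\theta_x=0$ elsewhere. The second holds because $\|\theta\|_2^2\le20d/6144<D/16$.

Every action has prior mean loss at least $1/2$, while $R(h^*)\le1/2-\kappa/3+o(1)$ in probability. We conclude as in Case 1. $\square$

Zero propensities are not essential. Mixing every logger with the uniform policy at a small enough rate at most doubles $M$. The new logs can be simulated from the old ones with arbitrarily small error in total variation.

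## 4 Learning Methods

The lower bound shows that searching for the best constant weights is expensive. We instead learn one weight *function* of $(x,y)$ that competes, for each policy, with the constant weights suited to that policy. This step uses no feedback.

### 4.1 About the Weights

Let logger $j$ supply $n_j$ records with feedback. Fix functions $w_j(x,y)\ge0$ such that
$$\sum_jn_jh_j(y|x)w_j(x,y)\le1\quad\text{for all }(x,y).\tag{3}$$
They may depend on the own propensity $h_j(y|x)$, and we set them to zero where it vanishes. For $\tau>0$, define the smoothed reward estimate, as in [25], by
$$\hat V(h)=\tau\sum_{j}\sum_{i=1}^{n_j}\mathbf 1\{h(x_i^j)=y_i^j\}\log\Big(1+\frac{w_j(x_i^j,y_i^j)(1-\delta_i^j)}\tau\Big).\tag{4}$$
One oracle call maximizes it.

**Lemma 4.1.** *For each $h^*\in\mathcal H$, with probability at least $9/10$, the maximizer $\hat h$ of (4) satisfies*
$$R(\hat h)-R(h^*)\le2\tau\log(20H)+\mathbb E_{h^*}\Big[1-\sum_jn_jh_jw_j\Big(1-\frac{w_j}\tau\Big)\Big].$$

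*Proof.* Let $V=1-R$. For each record put $X=\mathbf 1\{h(x)=y\}w_j(1-\delta)$. By independence and (3),
$$\mathbb Ee^{\hat V(h)/\tau}=\prod(1+\mathbb EX/\tau)\le e^{V(h)/\tau}.$$
So with probability at least $19/20$, all $h\in\mathcal H$ satisfy $\hat V(h)\le V(h)+\tau\log(20H)$.

For $h=h^*$, bound $\mathbb Ee^{-\hat V(h^*)/\tau}$ using $1/(1+t)\le1-t+t^2$. With probability at least $19/20$,
$$\hat V(h^*)\ge\sum\big(\mathbb EX-\mathbb EX^2/\tau\big)-\tau\log20.$$
Finally, $V(h^*)-\sum\mathbb EX\le\mathbb E_{h^*}[1-\sum_jn_jh_jw_j]$ and $\sum\mathbb EX^2\le\mathbb E_{h^*}\sum_jn_jh_jw_j^2$. Combine these with $\hat V(\hat h)\ge\hat V(h^*)$. $\square$

If all propensities were available, the balanced weights $w_j=1/\sum_ln_lh_l$ would give the pooled rate in one call. We now learn a substitute for them.

### 4.2 Learning Algorithms

Write $z=(x,y)$. The weight learner has the following parameters:

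- a number $K\ge|\mathcal Y|$, and functions $\varphi_j:[0,1]\to[0,1]$ with $\varphi_j(p)\le Kp$;
- a cap $\gamma>0$, which defines $\Omega=\{\omega\in[0,\gamma]^J:\sum_j\omega_j\le1\}$;
- a nonempty family $\mathcal F$ of $s$-element subsets of $[J]$, where $s\gamma\le1$;
- a number of rounds $T$.

The unknown *coverage vector* $c(z)$ has entries $c_j(z)=\varphi_j(h_j(y|x))$. We seek $\bar\omega:\mathcal X\times\mathcal Y\to\Omega$ that makes $\mathbb E_h\langle\bar\omega,c\rangle$ large.

**The response rule.** Given $a_0,\dots,a_J\ge0$, put $\tilde\omega_j=\min\{a_j/(sa_0),\gamma\}$, read as $\gamma$ if $a_0=0$.

- If $\sum_j\tilde\omega_j\le1$, set $\omega=\tilde\omega$ and $f_j=\mathbf 1\{\tilde\omega_j=\gamma\}$.
- Otherwise set $\omega=\tilde\omega/\sum_j\tilde\omega_j$ and $f_j=1$ for all $j$.

Here $f$ acts as a prediction of coverage. In both cases $\omega\in\Omega$, and $a_j-sa_0\omega_j$ is nonnegative and vanishes when $f_j=0$. Hence
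$$\sum_j(a_j-sa_0\omega_j)(c_j-f_j)\le0\quad\text{for all }c\in[0,1]^J.\tag{5}$$
Also, either $\omega_j=\gamma$ wherever $f_j=1$, or $\langle\omega,f\rangle=1$. Hence
$$\langle\omega,f\rangle\ge\langle\omega',f\rangle\quad\text{for all }\omega'\in\Omega.\tag{6}$$

**The potential.** We keep a vector $G$ indexed by pairs $(S,h)$ with $S\in\mathcal F\cup\{\{0\}\}$ and $h\in\mathcal H$. For a point $v=(j,z)$ with $0\le j\le J$, let
$$e_v(S,h)=\mathbf 1\{j\in S\}\,\mathbf 1\{h(x)=y\}.$$
The largest coordinate of a signed sum of such vectors can be found with $|\mathcal F|+1$ oracle calls.

Define a measure on points by
$$\mu(j,z)=\frac{P(x)}{2JK}\quad(j\ge1),\qquad\mu(0,z)=\frac{sP(x)}{2JK}.$$
Its total mass is at most one. Let $\xi_1,\dots,\xi_T$ be independent. Each equals $+e_v$ or $-e_v$ with probability $\mu(v)/2$ apiece, and is zero with the remaining probability. They can be sampled using contexts from $P$. Put
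$$\Phi_t(G)=\mathbb E\max_{S,h}\,(G+\xi_{t+1}+\dots+\xi_T)(S,h).$$

> **Algorithm 1: Learning weights without feedback**
>
> Start from $G_0=0$. For $t=1,\dots,T$:
>
> 1. Let $a_t(v)=\frac12[\Phi_t(G_{t-1}+e_v)-\Phi_t(G_{t-1}-e_v)]$. Store $T^2$ fresh copies of $\xi_{t+1}+\dots+\xi_T$. Define $\hat a_t$ by averaging over these copies in place of the expectation.
> 2. Define $(\omega_t(z),f_t(z))$ by applying the response rule to $(\hat a_t(j,z))_{j=0}^J$. These functions are evaluated only when needed.
> 3. Draw a uniform $j\in[J]$ and a uniform sign $\varepsilon$.
>    - If $\varepsilon=+1$, read a new record $(z,p)$ of logger $j$. Keep $z$ with probability $\varphi_j(p)/(Kp)$.
>    - If $\varepsilon=-1$, draw $x\sim P$ and a uniform $y$. Keep $z$ with probability $f_{t,j}(z)|\mathcal Y|/K$.
> 4. If $z$ is kept, choose one update: add $\varepsilon e_{(j,z)}$ with probability $1/2$, or add $-\varepsilon e_{(0,z)}$ with probability $s\omega_{t,j}(z)/2$. In all other cases add nothing. The result is $G_t$.
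>
> Output $\bar\omega=\frac1T\sum_t\omega_t$.

One evaluation of $(\omega_t,f_t)$ takes $2(J+1)T^2(|\mathcal F|+1)$ calls. Running the algorithm and evaluating $\bar\omega$ at $n$ points takes at most $(n+1)T$ such evaluations.

**Lemma 4.2.** *Suppose the records do not run out. Let $h\in\mathcal H$, and let $\omega^*\in\Omega$ be a convex combination of the vectors $\mathbf 1_S/s$ with $S\in\mathcal F$. With $\Lambda=\log(H(|\mathcal F|+1))$,*
$$\mathbb E\,\mathbb E_h\langle\omega^*-\bar\omega,c\rangle\le17\sqrt{\frac{JK\Lambda}{sT}}.$$

*Proof.* Put $\rho=s/(2JK)$. The claim is trivial if $\rho T<\Lambda$, so assume $\rho T\ge\Lambda\ge1$.

Condition on the past and on the stored copies of round $t$. Up to the common factor $P(x)/(4JK)$, the increments have the following probabilities.

| Increment | $+e_{(j,z)}$ | $-e_{(j,z)}$ | $+e_{(0,z)}$ | $-e_{(0,z)}$ |
|---|---|---|---|---|
| Probability | $c_j$ | $f_{t,j}$ | $s\langle\omega_t,f_t\rangle$ | $s\langle\omega_t,c\rangle$ |

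Write the increment as $\varsigma e_v$, with $\varsigma=0$ if there is none. The table shows that each point $v$ is used with probability at most $\mu(v)$. Together with (5), it also gives $\mathbb E[\varsigma\hat a_t(v)]\le0$.

Each $\hat a_t(v)$ averages $T^2$ independent variables in $[0,1]$ with mean $a_t(v)$. Therefore
$$\mathbb E[\varsigma a_t(v)]\le\sum_v\mu(v)\,\mathbb E|a_t(v)-\hat a_t(v)|\le1/T.$$

Next define
$$\Delta_t(v)=\tfrac12[\Phi_t(G_{t-1}+e_v)+\Phi_t(G_{t-1}-e_v)]-\Phi_t(G_{t-1}).$$
This is nonnegative by convexity. By the definitions,
$$\Phi_t(G_t)=\Phi_t(G_{t-1})+\varsigma a_t(v)+|\varsigma|\Delta_t(v),\qquad\sum_v\mu(v)\Delta_t(v)=\Phi_{t-1}(G_{t-1})-\Phi_t(G_{t-1}).$$
Since $v$ is used with probability at most $\mu(v)$, we obtain $\mathbb E\Phi_t(G_t)\le\mathbb E\Phi_{t-1}(G_{t-1})+1/T$. Thus $\mathbb E\max G_T\le\Phi_0(0)+1$.

Every coordinate of $\xi_t$ is symmetric, lies in $\{0,\pm1\}$, and is nonzero with probability $\rho$. Its moment generating function at $\eta\in(0,1]$ is at most $e^{\rho\eta^2}$. So $\Phi_0(0)\le\Lambda/\eta+\rho T\eta$. Taking $\eta=\sqrt{\Lambda/(\rho T)}$ gives
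$$\mathbb E\max G_T\le3\sqrt{\rho T\Lambda}.$$

On the other hand, the table gives, for $S\in\mathcal F$,
$$\mathbb EG_T(S,h)=\frac\rho2\sum_t\mathbb E\,\mathbb E_h\langle\mathbf 1_S/s,\,c-f_t\rangle,\qquad\mathbb EG_T(\{0\},h)=\frac\rho2\sum_t\mathbb E\,\mathbb E_h\langle\omega_t,\,f_t-c\rangle.$$
Average the first identity with the coefficients of $\omega^*$ and add the second. By (6),
$$\langle\omega^*,c-f_t\rangle+\langle\omega_t,f_t-c\rangle\ge\langle\omega^*-\omega_t,c\rangle.$$
Hence $\frac{\rho T}2\,\mathbb E\,\mathbb E_h\langle\omega^*-\bar\omega,c\rangle\le6\sqrt{\rho T\Lambda}$, which implies the claim. $\square$

The vector $\omega^*$ may be spread over many sets of $\mathcal F$, although the algorithm examines one set at a time. This is what avoids the exponential search.

> **Algorithm 2: Off-policy learning with learned weights**
>
> The input is an integer $1\le s\le\lceil k/2\rceil$.
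>
> 1. Set aside $m'=\lceil m/2\rceil$ records with feedback from each logger.
> 2. Let $\mathcal F$ consist of $\lceil20k(2eJ/k)^s\rceil$ independent uniform $s$-subsets of $[J]$.
> 3. Run Algorithm 1 on the remaining records with $\varphi_j(p)=\mathbf 1\{p\ge1/M\}$, $K=\max\{M,|\mathcal Y|\}$, $\gamma=1/\lceil k/2\rceil$ and $T=\lfloor uJ/16\rfloor$. If $T=0$ or the records run out, return any policy.
> 4. Maximize (4) on the records set aside, with $w_j=\bar\omega_j\varphi_j(p)/(m'p)$ and $\tau=\sqrt{M/(kmd)}$.

**Theorem 4.3.** *Suppose that $u\ge2\log(20J)$ and that at least $k$ loggers cover $h^*\in\mathcal H$. Algorithm 2 makes at most $(uJ)^6(2eJ/k)^s$ calls. With probability at least $3/4$,*
$$R(\hat h)-R(h^*)\le C\sqrt{\frac{Md}{km}}+C\sqrt{\frac{\max\{M,|\mathcal Y|\}\,\big(d+\log k+s\log(2eJ/k)\big)}{su}},$$
*where $C$ is an absolute constant.*

*Proof.* The number of calls follows from the count after Algorithm 1. If $uJ<16$, the risk bound is trivial. Otherwise $T\ge uJ/32$.

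We analyze the algorithm with unlimited streams of records. The number read from one logger is binomial with mean at most $u/32$. It reaches $u/2$ with probability at most $(e/16)^{u/2}\le1/(20J)$. So the actual run agrees with this one except with probability $1/20$.

Fix $k$ covering loggers. Scan $\mathcal F$ and greedily collect disjoint sets contained in them, until the union has more than $k/2$ elements. Before that happens, each draw succeeds with probability at least
$$\binom{\lceil k/2\rceil}{s}\Big/\binom Js\ge\Big(\frac k{2eJ}\Big)^s.$$
At most $k$ successes are needed. By Markov's inequality, the scan fails with probability at most $1/20$.

Condition on a successful family, and let $\omega^*$ be uniform on the union. Then $\omega^*\in\Omega$ and $\mathbb E_{h^*}\langle\omega^*,c\rangle=1$. The variable $Z=\mathbb E_{h^*}[1-\langle\bar\omega,c\rangle]$ is nonnegative. By Lemma 4.2 and Markov's inequality, $Z=O(\sqrt{K\Lambda/(su)})$ except with probability $1/20$.

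The weights are independent of the records set aside. They satisfy (3), since $\sum_jm'h_jw_j=\langle\bar\omega,c\rangle$, and they are at most $4M/(km)$. By Lemma 4.1, except with probability $1/10$,
$$R(\hat h)-R(h^*)\le2\tau\log(20H)+Z+\frac{4M}{km\tau}.$$
Substituting $\tau$ and $\Lambda$ finishes the proof. $\square$

**Corollary 4.4.** *Under the assumptions of Theorem 3.4, if also $Q\ge(uJ)^{12}$, then*
$$\epsilon^*=\Theta_\beta\Big(\min\big\{1,\sqrt{Md/N_Q}\big\}\Big).$$

*Proof.* Apply Theorem 4.3 with
$$s=\min\Big\{\lceil k/2\rceil,\ \Big\lfloor\frac{\log Q}{2\log(2eJ/k)}\Big\rfloor\Big\}\ge1.$$
Both factors in the number of calls are at most $\sqrt Q$. Moreover $\log k+s\log(2eJ/k)\le\log Q\le d$, $|\mathcal Y|\le2M$ and $su\ge N_Q/8$. The lower bound is Theorem 3.4. $\square$

## 5 A Concrete Policy Class

The class in Section 3 is unstructured. We now show a similar barrier for a class with a trivial oracle. It applies to every polynomial-time method, including neural networks trained by gradient descent.

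**Planted clique hypothesis** (see [20, 12]). Fix $\eta>0$ and a sequence of graph sizes $n\to\infty$ with clique sizes at most $n^{1/2-\eta}$. No randomized polynomial-time test distinguishes $G(n,1/2)$ from the same graph with a uniformly planted clique, with error probabilities summing to at most $1/2$ for all large $n$ in the sequence.

Fix $\zeta>0$. For $k\to\infty$, let $A=\lceil k^{1+\zeta}\rceil$, $J=kA$ and $M=2A$. Contexts are uniform on $[k]\times\{0,1\}^J$. The class consists of all lookup tables from the first coordinate to $[A]$, so $d=k\log A$. The sizes $m\le u$ are efficiently computable, with $9J\log J\le u\le\mathrm{poly}(J)$. A polynomial-time learner must output a policy that can be sampled in polynomial time.

**Theorem 5.1.** *Under the planted clique hypothesis, no polynomial-time learner achieves*
$$R(\hat h)-R(h^*)\le\frac1{60\log J}\sqrt{\frac{Md}u}$$
*with probability $2/3$ on all admissible instances with this class, for all large $k$.*

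*Proof.* Put $\epsilon=\sqrt{J/(108u\log J)}$. The displayed bound is at most $\epsilon/4$.

Take a graph on $2J$ vertices that may contain a planted clique of size $\lceil4k\log k\rceil$. Since $J\ge k^{2+\zeta}$, the hypothesis applies. Label half of the vertices by pairs $(i,a)\in[k]\times[A]$, called *rows*. Label the others by loggers. Divide the rows into blocks by $i$, and the loggers into any $k$ blocks of size $A$. A planted clique meets all $2k$ blocks except with probability $2/k$.

*The target instance.* Given the clique, define a candidate-set instance. At contexts with first coordinate $i$, let $q_0(x,a)=1$ if row $(i,a)$ is in the clique. Let $q_j(x,a)=1$ if both that row and logger $j$ are in it. All other values are $1-\epsilon$.

If the clique meets every block, choose one clique row per block. This gives a table $h^*$ with zero risk that is covered by at least $k$ loggers.

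By (F1), up to $o(1)$ in total variation, a record of logger $j$ can be generated as follows. Choose a uniform row $(i,a)$ and a uniform second coordinate of the context. Toss a coin with heads probability $q_j/2$. On heads, play $a$ with loss $0$. On tails, play a uniform null action with loss $1$.

*Simulating the coins.* Choose the rows of all records first. By a Chernoff bound, except with probability $1/J$, every row–logger pair needs $t\le2u/J$ coins. Let $P_1$ and $P_0$ be the laws of $t$ coins with heads probabilities $1/2$ and $(1-\epsilon)/2$.

If the pair is an edge of the graph, sample from $P_1$. Otherwise sample from $(2P_0-P_1)_+$, normalized. These masses depend only on the number of heads, so sampling takes polynomial time, with negligible rounding error.

A pair inside the clique receives exactly $P_1$. Any other pair is an edge with probability $1/2$, independently. Its coins are therefore within total variation
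$$\sum(P_1-2P_0)_+\le P_1\big(\log(P_1/P_0)>\log2\big)$$
of $P_0$. Under $P_1$, this log-likelihood ratio has mean at most $t\epsilon^2\le\log2-1/2$. Each of its $t$ terms has range at most $3\epsilon$. Hoeffding's inequality bounds the probability by $\exp(-1/(18t\epsilon^2))\le J^{-3}$.

Summing over the $J^2$ pairs, the simulated logs are within $o(1)$ of the target logs, given the clique.

*The test.* Run the learner on the simulated logs with a polynomial time limit. For each $i$, sample an action $a_i$ from $\hat h$ at a fresh context with first coordinate $i$. Replace a null or missing action by $1$. Report a clique if the rows $(i,a_i)$ induce edge density above $9/16$.

Edges between rows were not used to select these vertices. So without a planted clique, the test errs with probability $o(1)$.

With a planted clique, let $\phi$ be the probability that $\hat h$, at a uniform context, does not choose a clique row. On the target instance, (F2) gives $R(\hat h)\ge\epsilon\phi-o(\epsilon)$ with probability $1-o(1)$. A successful learner therefore has $\phi\le1/3$ with probability at least $2/3-o(1)$. Since $\phi$ depends only on $\hat h$ and the clique, the same holds on the simulated logs.

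When $\phi\le1/3$, at least $k/2$ selected rows lie in the clique with probability $1-o(1)$. The density is then at least $5/8-o(1)$ in probability. The two errors sum to at most $1/3+o(1)$, contradicting the hypothesis. $\square$

For this class, Theorem 4.3 with $s=\lceil k/2\rceil$ gives the pooled rate even when $u=m$, in exponential time. With $s=1$, it gives $O(\sqrt{Md/\min\{km,u\}})$ in polynomial time. So for $u\le km$, Theorem 5.1 is tight up to a factor $O(\log J)$.

## 6 A Variant for Unequal Loggers

So far the loggers had equal sample sizes and a common bound $M$. Algorithm 1 also attains the general form (1), without bounded importance weights.

**Theorem 6.1.** *Let logger $j$ supply $n_j\ge1$ records with feedback. Put $n=\sum_jn_j$, and let $N\in[1,n]$ be given. There is a learner using $\mathrm{poly}(n,|\mathcal Y|)$ oracle calls, contexts and additional feedback-free records with the following guarantee. Suppose $h^*\in\mathcal H$ admits weights $\lambda_j\ge0$ with*
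$$\sum_jn_j\lambda_j=1,\qquad\sum_{j:\lambda_j>0}n_j\lambda_j^2\,d_2(h^*\|h_j)\le\frac1N.$$
*Then $R(\hat h)-R(h^*)=O(\sqrt{d/N})$ with probability at least $3/4$.*

The hypothesis is the constraint used for learning in [14], with threshold $1/N$. The learner knows neither $\lambda$ nor the divergences. The proof is in the appendix.

## 7 Conclusion

In the range of Corollary 4.4, the effective sample size for learning from own propensities has order $\min\{km,\ u\log Q/\log(eJ/k)\}$. The gain suggested by the weighted bound of He et al. can thus be collected, but in the worst case it requires either many oracle calls or many feedback-free records.

Several questions remain. We have not determined the rate as $k/J\to1$, the dependence on $|\mathcal Y|$ when it is much larger than $M$, or the rate when each record stores its logger's whole action distribution. The polynomial in Theorem 4.3 is also large, and a practical version of Algorithm 1 would be useful.

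## Appendix: Proof of Theorem 6.1

Put $\tau=1/\sqrt{Nd}\le2$. Replace logger $j$ by $J$ copies $(j,l)$, $l\in[J]$, all reading from its feedback-free records. Give copy $(j,l)$ the function
$$\varphi_{jl}(p)=\Big(1-\frac{2l}{J\tau n_jp}\Big)_+,\qquad\varphi_{jl}(0)=0.$$
Since $(1-1/t)_+\le t$, we have $\varphi_{jl}(p)\le Jnp$.

Run Algorithm 1 on these $J^2$ loggers with $K=|\mathcal Y|+Jn$, $\gamma=1/J$, $s=1$, and $\mathcal F$ the family of all singletons. Take $T=\lceil J^2KN\Lambda/d\rceil$, where $\Lambda=\log(H(J^2+1))$. This is polynomial in $n$ and $|\mathcal Y|$, and $T$ records per logger always suffice.

*The comparison vector.* Since $\sum_j\lfloor2Jn_j\lambda_j\rfloor\ge J$, there are integers $0\le b_j\le2Jn_j\lambda_j$ with sum $J$. Let $\omega^*_{jl}=\mathbf 1\{l\le b_j\}/J$. Then $\omega^*\in\Omega$, and
$$\mathbb E_{h^*}[1-\langle\omega^*,c\rangle]\le\sum_{j:b_j>0}\frac{b_j(b_j+1)\,d_2(h^*\|h_j)}{J^2\tau n_j}\le\frac8{\tau N}=8\sqrt{\frac dN}.$$
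By Lemma 4.2, the nonnegative variable $Z=\mathbb E_{h^*}[1-\langle\bar\omega,c\rangle]$ has mean at most $25\sqrt{d/N}$. So $Z\le500\sqrt{d/N}$ except with probability $1/20$.

*The weights.* At a pair with $p=h_j(y|x)>0$, let $L=\{l\in[J]:2l\le J\tau n_jp\}$. Define
$$W_j=\sum_{l\in L}\bar\omega_{jl},\qquad w_j=\frac{W_j}{n_jp}.$$
Condition (3) holds because $\sum_jW_j\le1$. The cap $\bar\omega_{jl}\le1/J$ gives
$$W_j^2\le2\sum_{l\in L}\bar\omega_{jl}\sum_{l'\le l}\bar\omega_{jl'}\le\sum_{l\in L}\frac{2l}J\,\bar\omega_{jl}.$$
Therefore
$$n_jp\,w_j\Big(1-\frac{w_j}\tau\Big)=W_j-\frac{W_j^2}{\tau n_jp}\ge\sum_l\bar\omega_{jl}\,\varphi_{jl}(p).$$

Maximize (4) with these weights. By Lemma 4.1, except with a further probability $1/10$,
$$R(\hat h)-R(h^*)\le2\tau\log(20H)+Z=O\big(\sqrt{d/N}\big).\qquad\square$$
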